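\documentclass[12pt,journal,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{mythm}{Theorem}
\newtheorem{mycoly}{Corollary}
\newtheorem{mylm}{Lemma}
\newtheorem{mypropos}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Z}{\mathcal Z}

\begin{document}
\title{Exact Distribution-Free Generalization Bound of Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Gaussian classes with a common covariance, Bian and Tao bounded the generalization ability of Fisher's linear discriminant analysis (FLDA) by two quantities: the population discrimination power $\lambda$ and the ratio $\gamma=D/N$ of dimensionality to sample size. We determine exactly what these two quantities guarantee when the class distributions are arbitrary. For two classes, as $D,N\to\infty$, the best worst-case discrimination power $\lambda^*$ of a learned feature satisfies $1/(1+\lambda^*)=\min\{1,\,1/(1+\lambda)+\gamma\}$, and the minimax classification error is half of this number. The law extends to any fixed number of classes. In particular, distribution-free discrimination is possible if and only if $\gamma<\lambda/(1+\lambda)$. The optimum is attained by a closed-form nonlinear correction of FLDA, whereas every linear projection has worst-case discrimination power zero. The main step is a finite-sample bound for linear regression with bounded responses and arbitrary $d$-dimensional covariates. It identifies the minimax excess risk of that problem as $(1+o(1))d/N$.
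\end{abstract}

\section{Introduction}
Fisher's linear discriminant analysis (FLDA) \cite{Fisher} extracts the features whose between-class scatter is largest relative to their within-class scatter. This criterion, the discrimination power, involves only means and covariances. It therefore makes sense for data of any kind, and FLDA is routinely used on data that are far from Gaussian.

How much discrimination power survives when the features are learned from $N$ examples in dimension $D$? Bian and Tao \cite{BianTao} answered with a lower bound that depends only on the population discrimination power and on $\gamma=D/N$. They concluded that $N$ need only be linear in $D$, whatever the covariance is. Their result leaves two questions open.
\begin{enumerate}
\item It assumes Gaussian classes with a common covariance. What do the same two quantities guarantee for arbitrary classes?
\item It is a one-sided bound for one method. What is the best guarantee that any method can give?
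\end{enumerate}

\subsection{The Contribution of this Paper}
We answer both questions exactly. Take two equally likely classes with finite second moments and population discrimination power $\lambda$. We show that the best discrimination power $\lambda^*$ that a learned feature can guarantee, and the best error $P^*$ that a learned classifier can guarantee, are asymptotically given by
\begin{equation}\notag
\frac1{1+\lambda^*}=2P^*=\min\Big\{1,\ \frac1{1+\lambda}+\frac DN\Big\}.
\end{equation}
So a linear sample size suffices for all distributions, and the threshold for doing better than a guess is $N=(1+1/\lambda)D$. The optimal feature is explicit, takes polynomial time to evaluate, and does not use the value of $\lambda$.

The impossibility half of this law has a short proof. The difficulty lies in attaining it. The known leave-one-out argument \cite{FW} compares a predictor with the best linear fit to the sample, and gives $2D/N$ in place of $D/N$. The missing $D/N$ must come from the fact that the sample fit overfits. We quantify this overfitting for every distribution by a variance inequality for Poisson samples, and then build the feature from a matching matrix inequality.

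\subsection{Tools}
Random matrix laws are not available for arbitrary distributions, so we use two exact identities instead. A \emph{Poisson sample} $\Z$ of mean size $\nu$ from a distribution $\mathsf P$ consists of a $\mathrm{Poisson}(\nu)$ number of independent draws from $\mathsf P$. We write $\Z+\m z$ and $\Z-\m z$ for adding and deleting a point. The first identity is Mecke's equation \cite[Ch.~4]{LP}.

\begin{mypropos}\label{p:mecke}
For every measurable $\varphi$ that is nonnegative, or for which either side converges absolutely,
\begin{equation}
\E\sum_{\m z\in\Z}\varphi(\m z,\Z)=\nu\int\E\,\varphi(\m z,\Z+\m z)\,\mathsf P(d\m z).
\end{equation}
\end{mypropos}

The second is the deletion formula of least squares. It needs no rank condition.

\begin{mypropos}\label{p:del}
Let $\m Q$ be the orthogonal projection onto $\ker\m X^T$. Deleting row $j$ of $\m X$ changes $\m Q$ into $\m Q-\m Q\m e_j\m e_j^T\m Q/Q_{jj}$, with row and column $j$ removed. The subtracted term is read as zero if $Q_{jj}=0$.
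\end{mypropos}

Indeed, the new kernel consists of those vectors of the old kernel that are orthogonal to $\m Q\m e_j$.

\subsection{Notations}
Vectors and matrices are bold, $\m e_j$ is a coordinate vector, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. For scalars $w_1,\dots,w_m$, the symbol $[w]$ denotes $\mathrm{diag}(w_1,\dots,w_m)$. Given points $\m x_1,\dots,\m x_m$, let $\m X$ have these points as rows, let $\m H$ be the orthogonal projection onto its column space, and let $\m Q=\m I-\m H$. The \emph{leverage} of point $i$ is $h_i=H_{ii}$, and $q_i=1-h_i$. Since $\m H^2=\m H$,
\begin{equation}\label{e:row}
\sum_{j\ne i}H_{ij}^2=h_iq_i .
\end{equation}
A superscript $(j)$ marks a quantity recomputed after point $j$ is deleted.

\section{Main Result}

\subsection{Bounding Generalization Discrimination Power}
A \emph{problem} consists of $c+1$ equally likely classes, each an arbitrary distribution on $\R^D$ with finite second moments. The training set has $n$ independent examples from each class, so $N=(c+1)n$. Let $\bs\Sigma$ be the average of the class covariances, assumed nonsingular, and let $\m S$ be the covariance of the class means. The $c$ largest eigenvalues $\lambda_1,\dots,\lambda_c$ of $\bs\Sigma^{-1}\m S$ sum to the population discrimination power. For $\lambda>0$, let $\mathcal P_\lambda$ be the set of problems with
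\begin{equation}
\frac1c\sum_{i=1}^c\frac1{1+\lambda_i}\le\frac1{1+\lambda}.
\end{equation}
For two classes this says that the population discrimination power is at least $\lambda$.

A \emph{feature} is a square-integrable map $\m f:\R^D\to\R^k$. If $\bs\Sigma_{\m f}$ and $\m S_{\m f}$ are the population within-class and between-class scatter matrices of $\m f(\m x)$, its generalization discrimination power is
\begin{equation}
\Delta(\m f)=\lim_{\varepsilon\downarrow0}\Tr\big((\bs\Sigma_{\m f}+\varepsilon\m I)^{-1}\m S_{\m f}\big).
\end{equation}
For a linear projection $\m f(\m x)=\widehat{\m W}^T\m x$, this is the quantity studied in \cite{BianTao}. A \emph{method} is any measurable, possibly randomized, rule that turns the training set into a feature $\widehat{\m f}$.

\begin{mythm}\label{t:main}
Fix $c\ge1$ and $\lambda>0$. Let $D,N\to\infty$ with $D/N\to\gamma\in[0,\infty)$, let $c\le k=o(N)$, and put
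\begin{equation}
\ell=\min\Big\{1,\ \frac1{1+\lambda}+\gamma\Big\}.
\end{equation}
Then
\begin{equation}\label{e:main}
\sup_{\text{methods}}\ \inf_{\mathcal P_\lambda}\ \E\,\Delta(\widehat{\m f})\longrightarrow c\Big(\frac1\ell-1\Big).
\end{equation}
One explicit method with $k=c$ attains the limit for all $\lambda$. If the supremum is restricted to linear projections, the left side of (\ref{e:main}) is zero for every $N$ and every $D\ge2c+k$.
\end{mythm}

The limit is positive exactly when $\gamma<\lambda/(1+\lambda)$. Attainability follows from a finite-sample theorem, which assumes nothing about the covariates or about the form of the regression function.

\begin{mythm}\label{t:reg}
Let $\mathsf P$ be any distribution of $(\m x,\m y)\in\R^d\times\R^c$ with $\|\m y\|\le1$. The predictor $\widehat{\m f}$ defined in (\ref{e:feature}), trained on a Poisson sample of mean size $\nu$, satisfies on an independent test point
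\begin{equation}\label{e:reg}
\E\|\m y-\widehat{\m f}(\m x)\|^2\le\inf_{\bs\Theta\in\R^{d\times c}}\E\|\m y-\bs\Theta^T\m x\|^2+\frac d\nu .
\end{equation}
No predictor satisfies this for all $d$, $\nu$ and $\mathsf P$ with a constant smaller than $1$ in front of $d/\nu$.
\end{mythm}

Given exactly $N$ independent examples, one can use a Poisson number of them with mean $(1-\epsilon)N$, and predict zero if that number exceeds $N$. The excess risk is then at most $d/((1-\epsilon)N)+e^{-\epsilon^2N/2}$. With $\epsilon=N^{-1/4}$, this is $(1+o(1))d/N$ uniformly in $d$.

\subsection{Bounding Generalization Error of Classification}
The same number $\ell$ determines the error probability $P$, averaged over the training set.

\begin{mycoly}\label{c:err}
In the setting of Theorem \ref{t:main}, with the infimum taken over all learned classifiers, possibly randomized,
\begin{equation}
\inf\ \sup_{\mathcal P_\lambda}\ P\longrightarrow\frac c{c+1}\min\Big\{1,\ \frac1{1+\lambda}+\gamma\Big\}.
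\end{equation}
\end{mycoly}

\subsection{Related Work}
For two Gaussian classes, the limiting error of FLDA goes back to Deev and Raudys; see \cite{RY,WJ}. It corresponds to the discrimination power $(1-\gamma)\lambda^2/(\lambda+\gamma)$. El Karoui and Koesters \cite{EK} analyze discriminant rules beyond the Gaussian case under concentration assumptions. Rohban et al.\ \cite{Rohban} show that no method beats guessing when $D/N\to\infty$. For arbitrary but known class distributions, a classical inequality bounds the two-class Bayes error by $1/(2(1+\lambda))$ \cite[Ch.~3]{DGL}. Corollary \ref{c:err} says that having to learn adds exactly $\gamma/2$, up to the level of guessing.

The closest work is that of Forster and Warmuth \cite{FW}, who proved a distribution-free excess risk bound of $2d/N$ for responses in $[-1,1]$. Shrinking a least squares prediction according to the leverage of the test point is an idea of theirs and of \cite{Vovk,AW}. Mourtada, Va\v skevi\v cius and Zhivotovskiy \cite{MVZ} treat heavy-tailed responses and high-probability bounds, and show that nonlinear predictors are necessary. The last claim of Theorem \ref{t:main} is the analogue of that fact for Fisher's criterion. Lower bounds of order $d/N$ appear in \cite{Shamir}, and Mourtada \cite{Mourtada} finds the exact minimax risk in well-specified linear models. We know of no earlier exact value in the distribution-free setting.

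The variance inequality (\ref{e:var}) is a standard consequence of Poisson calculus, in the spirit of \cite{HPA}. What is new here is its use on fitted values (Lemma \ref{l:gain}) and the matrix inequalities that follow (Lemmas \ref{l:T} and \ref{l:B}). Our hard problems adapt the rare-point construction of Vapnik--Chervonenkis lower bounds \cite[Ch.~14]{DGL}.

\section{Proof of Main Result}
This section states five lemmas and derives the theorems from them. The lemmas are proved in Section V.

\subsection{On $\Delta(\m f)$}
Code the classes by the vertices $\m v_1,\dots,\m v_{c+1}\in\R^c$ of a regular simplex, with $\|\m v_j\|=1$ and $\sum_j\m v_j=\m 0$. The code $\m y$ of a random example has $\E\m y\m y^T=\m I/c$. Let $\m R(\m f)$ be $c$ times the covariance of the residual in the population affine regression of $\m y$ on $\m f(\m x)$. Thus $\m 0\preceq\m R(\m f)\preceq\m I$. The following link with least squares is classical; compare \cite{HTB}.

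\begin{mylm}\label{l:R}
For every feature, $\Delta(\m f)=\Tr(\m R(\m f)^{-1})-c$. Moreover,
\begin{equation}
\min_{\bs\Theta,\m b}\E\|\m y-\bs\Theta^T\m x-\m b\|^2=\frac1c\sum_{i=1}^c\frac1{1+\lambda_i}.
\end{equation}
\end{mylm}

\subsection{Overfitting of Least Squares}
To each leverage $h_i$ attach the numbers
\begin{equation}
\alpha_i=1-\tfrac23h_i,\quad w_i=\alpha_ih_i,\quad t_i=h_i^2\big(1-\tfrac89h_i\big),\quad u_i=h_i\sqrt{\tfrac5{24}+\tfrac59h_i}.
\end{equation}
They satisfy $t_i\ge w_i^2$ and $h_i(1-\alpha_i^2)=u_i^2+\frac98t_i$. Let $\m T$ be the symmetric matrix with zero diagonal and
\begin{equation}\label{e:T}
T_{ij}=\sum_{l\notin\{i,j\}}\big(\alpha_iH_{li}-\alpha_i^{(j)}H_{li}^{(j)}\big)\big(\alpha_jH_{lj}-\alpha_j^{(i)}H_{lj}^{(i)}\big),\quad i\ne j,
\end{equation}
and let
\begin{equation}\label{e:M}
\m M=(\m Q+[w])^2+[u]^2+\tfrac98[t]-\m T .
\end{equation}
By Proposition \ref{p:del}, both matrices are functions of $\m H$.

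\begin{mylm}\label{l:gain}
In the setting of Theorem \ref{t:reg}, form $\m M$ from the Poisson sample and let $\m Y$ have rows $\m y_i^T$. For every $\bs\Theta$,
\begin{equation}
\E\,\Tr(\m Y^T\m M\m Y)\le\nu\,\E\|\m y-\bs\Theta^T\m x\|^2+d .
\end{equation}
\end{mylm}

\subsection{Properties of $\m T$}
The matrix $\m T$ records the interaction between pairs of examples. We need one bound on its norm and one on its entries. If $t_i=0$, then row $i$ of $\m T$ vanishes, and we read negative powers of $t_i$ as zero.

\begin{mylm}\label{l:T}
For every orthogonal projection $\m H$,
\begin{enumerate}
\item $\big\|[t]^{-1/2}\m T[t]^{-1/2}\big\|\le1$;
\item $|T_{ij}|\le|H_{ij}|w_iw_j$ for all $i\ne j$.
\end{enumerate}
\end{mylm}

\subsection{The Optimal Feature}
Define
\begin{equation}
\begin{aligned}
a_i&=q_i(1+w_i)+h_i\big(\tfrac45w_i+\tfrac35u_i\big),& a_i'&=\tfrac45a_i-\tfrac35b_i,\\
b_i&=q_iu_i+h_i\big(\tfrac45u_i-\tfrac35w_i\big),& b_i'&=\tfrac35a_i+\tfrac45b_i,
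\end{aligned}
\end{equation}
and the matrices $\m G=\m T[t]^{-1}\m T$,
\begin{equation}
\begin{aligned}
\m K_0&=([a]\m Q+[a']\m H)(\m Q+[w])+([b]\m Q+[b']\m H)[u],\\
\m K&=\m K_0+\tfrac98[t]-\tfrac12\m T-\tfrac14\m G .
\end{aligned}
\end{equation}

\begin{mylm}\label{l:B}
For every orthogonal projection $\m H$, we have $K_{ii}\ge1$, and the matrix $\m B$ with entries $B_{ij}=K_{ij}/K_{ii}$ satisfies $\m B^T\m B\preceq\m M$.
\end{mylm}

To evaluate the feature at a point $\m x_0$, append $\m x_0$ to the training points with index $0$, compute $\m H$ and $\m B$ for the enlarged set, and put
\begin{equation}\label{e:feature}
\widehat{\m f}(\m x_0)=-\sum_{i\ne0}B_{0i}\,\m y_i .
\end{equation}
For small leverages, the leading part of (\ref{e:feature}) is $\sum_{i\ne0}H_{0i}\m y_i$, which is $1-h_0$ times the least squares prediction. With an intercept, least squares prediction of the class codes is an affine function of the FLDA projection \cite{HTB}. In this sense (\ref{e:feature}) is FLDA corrected for leverage.

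\subsection{Hard Problems}
Put $\ell_0=1/(1+\lambda)$, and take $D>c$, $0<p<1-\ell_0$ and $\m A\in\R^{c\times(D-c)}$. In the problem $\mathsf P_{\m A}$, each example receives one of three types, independently of its class:
\begin{equation}
\m x=\begin{cases}
(\m 0,\m 0)&\text{with probability }\ell_0\ \text{(erased)},\\
(\m y+\m A\bs\eta,\ \bs\eta)&\text{with probability }p\ \text{(masked)},\\
(\m y,\m 0)&\text{otherwise},
\end{cases}
\end{equation}
where $\bs\eta\sim\mathcal N(\m 0,\m I_{D-c})$ is independent of the rest. A linear map removes the mask, but about $D$ masked examples are needed to find it.

\begin{mylm}\label{l:hard}
Every $\mathsf P_{\m A}$ has $\lambda_1=\dots=\lambda_c=\lambda$. Let $\m A$ have independent $\mathcal N(0,\kappa^2)$ entries, let $m\ge1$ be an integer, and put $\beta=\Pr\{\mathrm{Bin}(N,p)>D-c-m\}$. Averaged over $\m A$, the following hold up to terms that vanish as $\kappa\to\infty$, uniformly over methods and classifiers:
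\begin{enumerate}
\item $\E\,\Delta(\widehat{\m f})\le\dfrac c{\ell_0+p}-c+\dfrac{cp}{\ell_0^2}\Big(\beta+\dfrac{k+1}m\Big)$;
\item $P\ge\dfrac c{c+1}\big(\ell_0+p(1-\beta)\big)$;
\item $\E\,\Delta(\widehat{\m f})\le c\lambda Np$, if $\widehat{\m f}$ is linear and $D\ge2c+k$.
\end{enumerate}
\end{mylm}

\subsection{Proof of Theorems \ref{t:main} and \ref{t:reg}}
\begin{IEEEproof}
The construction of $\m B$ commutes with relabeling the points, and $B_{ii}=1$. Hence row $i$ of $\m B\m Y$ is the residual at point $i$ of the predictor (\ref{e:feature}) trained on the other points. Proposition \ref{p:mecke} and Lemma \ref{l:B} give
\begin{equation}
\nu\,\E\|\m y-\widehat{\m f}(\m x)\|^2=\E\,\Tr(\m Y^T\m B^T\m B\m Y)\le\E\,\Tr(\m Y^T\m M\m Y).
\end{equation}
Lemma \ref{l:gain} now yields (\ref{e:reg}).

For Theorem \ref{t:main}, append a constant coordinate to $\m x$, so that $d=D+1$. Let $0<\epsilon<1$. From each class take an independent $\mathrm{Poisson}((1-\epsilon)n)$ number of examples. With an unlimited supply, this would be a Poisson sample of mean size $(1-\epsilon)N$ from the mixture of the classes. If some count exceeds $n$, output $\widehat{\m f}=\m 0$, whose loss is $1$. Otherwise use (\ref{e:feature}). Chernoff's bound, (\ref{e:reg}) and Lemma \ref{l:R} give, for every problem and every $N$,
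\begin{equation}\label{e:finite}
\E\|\m y-\widehat{\m f}(\m x)\|^2\le\frac1c\sum_{i=1}^c\frac1{1+\lambda_i}+\frac{D+1}{(1-\epsilon)N}+(c+1)e^{-\epsilon^2n/2}.
\end{equation}
With $\epsilon=N^{-1/4}$, the right side is at most $\ell_0+\gamma+o(1)$ on $\mathcal P_\lambda$. For any fixed feature, $\Tr\,\m R(\m f)\le c\,\E\|\m y-\m f(\m x)\|^2$, and Lemma \ref{l:R} gives $\Delta(\m f)\ge c^2/\Tr\,\m R(\m f)-c$. By Jensen's inequality and $\Delta\ge0$, the lower limit in (\ref{e:main}) is at least $c(1/\ell-1)$.

For the converse, apply Lemma \ref{l:hard} with $m=\lceil\sqrt{kN}\rceil$, so that $k/m\to0$ and $m/N\to0$. If $\gamma>0$, take $p<\min\{\gamma,1-\ell_0\}$. Then $\beta\to0$, and the upper limit in (\ref{e:main}) is at most $c/(\ell_0+p)-c$. Now let $\ell_0+p$ increase to $\ell$. If $\gamma=0$, use $\beta\le1$ and let $p\to0$. The claim about linear projections follows from part 3 of the lemma as $p\to0$.

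Finally, a constant below $1$ in (\ref{e:reg}) would carry over to (\ref{e:finite}). It would then contradict the converse for $0<\gamma<1-\ell_0$.
\end{IEEEproof}

\section{Numerical Evaluations}
Table \ref{tab} evaluates the limiting formulas for two classes with $\lambda=4$. No simulation is involved. The first two rows concern FLDA on Gaussian classes, and the last three hold for all distributions. At $N=2D$, the ratio used in the experiments of \cite{BianTao}, the bound that follows from \cite{FW} is vacuous, while the true minimax error is $0.35$.

\begin{table}[h]
\centering
\caption{Discrimination power and error for $\lambda=4$}\label{tab}
\begin{tabular}{l|ccccc}
$\gamma$&0.05&0.1&0.25&0.5&0.8\\\hline
Gaussian power, bound of \cite{BianTao}&3.56&3.15&2.07&0.74&0.01\\
Gaussian power, limit \cite{RY,WJ}&3.75&3.51&2.82&1.78&0.67\\\hline
Distribution-free power, from \cite{FW}&2.33&1.50&0.43&0&0\\
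Distribution-free power, Theorem \ref{t:main}&3.00&2.33&1.22&0.43&0\\
Minimax error, Corollary \ref{c:err}&0.125&0.15&0.225&0.35&0.5
\end{tabular}
\end{table}

\section{Proofs of Lemmas and Corollary}

\subsection{Proof of Lemma \ref{l:R}}
Let $\m C=\mathrm{Cov}(\m f(\m x),\m y)$. Every function on the vertices of a simplex is affine, so $\E[\m f\mid\m y]-\E\m f=c\,\m C\m y$ and $\m S_{\m f}=c\,\m C\m C^T$. By Woodbury's identity,
\begin{equation}
\m I-c\,\m C^T(\bs\Sigma_{\m f}+\m S_{\m f}+\varepsilon\m I)^{-1}\m C=\big(\m I+c\,\m C^T(\bs\Sigma_{\m f}+\varepsilon\m I)^{-1}\m C\big)^{-1}.
\end{equation}
The left side decreases to $\m R(\m f)$ as $\varepsilon\downarrow0$. Inverting and taking traces gives the first claim, with both sides infinite if $\m R(\m f)$ is singular. For $\m f(\m x)=\m x$, the limit of the right side has eigenvalues $1/(1+\lambda_i)$. This gives the second claim.

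\subsection{Proof of Lemma \ref{l:gain}}
i) We first derive a variance inequality. Let $\psi(\m z,\Z)$ be bounded, and let $F(\Z)$ be bounded by a polynomial in the size of $\Z$. Write $\psi_i=\psi(\m z_i,\Z)$ and
\begin{equation}
J=\nu\int\psi(\m z,\Z+\m z)\,\mathsf P(d\m z),\qquad\delta=\sum_i\psi_i-J .
\end{equation}
One or two applications of Proposition \ref{p:mecke} give
\begin{equation}\notag
\E FJ=\E\sum_iF^{(i)}\psi_i,\quad
\E J\sum_i\psi_i=\E\sum_{i\ne j}\psi_i^{(j)}\psi_j,\quad
\E J^2=\E\sum_{i\ne j}\psi_i^{(j)}\psi_j^{(i)}.
\end{equation}
Substituting these into $\E F^2\ge2\E F\delta-\E\delta^2$, we obtain
\begin{equation}\label{e:var}
\E F^2\ge\E\Big[2\sum_i\psi_i(F-F^{(i)})-\sum_i\psi_i^2-\sum_{i\ne j}(\psi_i-\psi_i^{(j)})(\psi_j-\psi_j^{(i)})\Big].
\end{equation}

\noindent ii) We may assume that $\bs\Theta$ has finite risk. Take one coordinate $y$ of the response and the corresponding column $\bs\theta$ of $\bs\Theta$. In the rest of this proof, $\m y$ is the vector of sample values of that coordinate, and $\m r=\m Q\m y$. Fix an additional point $\m z_l$, compute $\m H$ from $\Z+\m z_l$, and apply (\ref{e:var}) with
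\begin{equation}
F=(\m H\m y)_l-\bs\theta^T\m x_l,\qquad\psi_i=\alpha_iH_{li}y_i .
\end{equation}
By Proposition \ref{p:del}, $F-F^{(i)}=H_{li}r_i/q_i$. If $q_i=0$, both this difference and $r_i$ vanish.

Multiply (\ref{e:var}) by $\nu$ and integrate over $\m z_l\sim\mathsf P$. By Proposition \ref{p:mecke}, the integral becomes a sum over the points $l$ of a Poisson sample, with $i,j\ne l$. Summing over $l$ by (\ref{e:row}) and (\ref{e:T}) gives
\begin{equation}
\E\|\m H\m y-\m X\bs\theta\|^2\ge\E\Big[2\sum_iw_iy_ir_i-\sum_i\alpha_i^2h_iq_iy_i^2-\m y^T\m T\m y\Big].
\end{equation}
Add $\E\|\m r\|^2$ to both sides. The left side becomes $\E\|\m y-\m X\bs\theta\|^2=\nu\,\E(y-\bs\theta^T\m x)^2$. Since $w_i^2+\alpha_i^2h_iq_i=\alpha_i^2h_i$, the right side becomes $\E[\m y^T\m M\m y-\sum_ih_iy_i^2]$. Finally, sum over the $c$ coordinates and use $\sum_ih_i\|\m y_i\|^2\le\Tr\,\m H\le d$.

\subsection{Proof of Lemma \ref{l:T}}
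Fix $i\ne j$ and put $g=H_{ij}$. If $g=0$, then $T_{ij}=0$ by Proposition \ref{p:del}. Assume $g\ne0$, so that $0<h_i,h_j<1$. The same proposition gives $H_{li}^{(j)}=H_{li}+gH_{lj}/q_j$ and $\alpha_i^{(j)}=\alpha_i-\frac23g^2/q_j\in[\frac13,\alpha_i]$. Therefore
\begin{equation}\label{e:diff}
\alpha_iH_{li}-\alpha_i^{(j)}H_{li}^{(j)}=\frac g{q_j}\Big(\tfrac23gH_{li}-\alpha_i^{(j)}H_{lj}\Big).
\end{equation}

\noindent i) Regard the bracket in (\ref{e:diff}) as a vector indexed by $l\notin\{i,j\}$. By (\ref{e:row}) and the Cauchy--Schwarz inequality, its norm is at most
\begin{equation}\notag
\tfrac23|g|\sqrt{h_iq_i}+\alpha_i\sqrt{h_jq_j-g^2}\le\sqrt{\tfrac49h_iq_i+\alpha_i^2}\,\sqrt{h_jq_j}=\frac{\sqrt{t_i}}{h_i}\sqrt{h_jq_j}.
\end{equation}
Hence $|T_{ij}|/\sqrt{t_it_j}\le H_{ij}^2/\sqrt{h_iq_ih_jq_j}$. For any vector $\bs\xi$, summing over the pairs with $H_{ij}\ne0$,
\begin{equation}\notag
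\big|\bs\xi^T[t]^{-1/2}\m T[t]^{-1/2}\bs\xi\big|\le\sum_{i\ne j}\frac{H_{ij}^2}2\Big(\frac{\xi_i^2}{h_iq_i}+\frac{\xi_j^2}{h_jq_j}\Big)\le\|\bs\xi\|^2 .
\end{equation}

\noindent ii) Put $\omega=q_iq_j$, $s=h_i+h_j-1=h_ih_j-\omega$ and $\zeta=1-g^2/\omega$. The $2\times2$ principal minors of $\m Q$ and $\m H$ are nonnegative, and $q_i+q_j=1-s$. So
\begin{equation}\label{e:range}
0\le\zeta\le1,\qquad-\zeta\omega\le s\le1,\qquad\omega\le(1-s)^2/4 .
\end{equation}
We also have $\alpha_i^{(j)}=(1+2\zeta q_i)/3$ and
\begin{equation}\notag
\sum_{l\notin\{i,j\}}H_{li}^2=q_i(s+\zeta q_j),\qquad\sum_{l\notin\{i,j\}}H_{li}H_{lj}=-gs .
\end{equation}
Inserting (\ref{e:diff}) into (\ref{e:T}) and expanding gives
\begin{equation}
T_{ij}=-\tfrac19\,g(1-\zeta)(sU+\zeta V),
\end{equation}
where
\begin{equation}\notag
\begin{aligned}
U&=3-2s+4\omega=9\alpha_i\alpha_j,\\
V&=2s(1-s)+4\omega(1+s+\zeta)=2(h_iq_i+h_jq_j)+4\omega(s+\zeta)\ge0 .
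\end{aligned}
\end{equation}
We must show that $(1-\zeta)|sU+\zeta V|\le h_ih_jU$. In one direction, $s\ge-\omega$ and $V\ge0$ give
\begin{equation}\notag
(1-\zeta)(sU+\zeta V)\ge-g^2U\ge-h_ih_jU .
\end{equation}
In the other, the difference $h_ih_jU-(1-\zeta)(sU+\zeta V)$ equals
\begin{equation}
E(s)=\zeta s\big(1+2\zeta(1-s)\big)+\omega\big(3-2s+4\omega+4\zeta^2s-4\zeta(1-\zeta^2)\big).
\end{equation}
We check that $E(s)\ge0$ on the range (\ref{e:range}).

If $0\le s\le\frac12$, both terms are nonnegative, because $4\zeta(1-\zeta^2)<2$.

If $s>\frac12$, then $\omega<\frac1{16}$. The first term is then at least $4\zeta\omega$, so $E(s)\ge\omega(3-2s)\ge0$.

If $s<0$, note that $E$ is concave in $s$ for fixed $\zeta$ and $\omega$. It is nonnegative at $s=0$, and
\begin{equation}\notag
E(-\zeta\omega)=\omega\big((1-\zeta)^2(3+2\zeta)+2\omega(2+\zeta)(1-\zeta^3)\big)\ge0 .
\end{equation}
So $E\ge0$ on $[-\zeta\omega,0]$ as well.

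\subsection{Proof of Lemma \ref{l:B}}
Let $\m y$ and $\bs\xi$ be arbitrary vectors indexed by the sample. We bound the parts of $\m y^T\m M\m y$ in terms of $\bs\xi$, and then choose $\bs\xi$.

\noindent i) Put $\m p_1=(\m Q[a]+\m H[a'])\bs\xi$ and $\m p_2=(\m Q[b]+\m H[b'])\bs\xi$. Each pair $(a_i',b_i')$ comes from $(a_i,b_i)$ by the same rotation. Hence
\begin{equation}\notag
\|\m H[a']\bs\xi\|^2+\|\m H[b']\bs\xi\|^2=\|\m H[a]\bs\xi\|^2+\|\m H[b]\bs\xi\|^2,
\end{equation}
and so $\|\m p_1\|^2+\|\m p_2\|^2=\sum_i(a_i^2+b_i^2)\xi_i^2$. Expanding $\|(\m Q+[w])\m y-\m p_1\|^2+\|[u]\m y-\m p_2\|^2\ge0$ gives
\begin{equation}\label{e:s1}
\|(\m Q+[w])\m y\|^2+\|[u]\m y\|^2\ge2\bs\xi^T\m K_0\m y-\sum_i(a_i^2+b_i^2)\xi_i^2 .
\end{equation}

\noindent ii) Put $\m T_0=[t]^{-1/2}\m T[t]^{-1/2}$, $\bs\phi=[t]^{1/2}(\m y-\bs\xi)$ and $\bs\chi=\m T_0[t]^{1/2}\m y$. Then $\|\bs\chi\|^2=\m y^T\m G\m y$. By part 1 of Lemma \ref{l:T},
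\begin{equation}\notag
(\m y-\bs\xi)^T(\m T+\tfrac12\m G)\m y=\bs\phi^T(\m I+\tfrac12\m T_0)\bs\chi\le\tfrac32\|\bs\phi\|\|\bs\chi\|\le\tfrac98\|\bs\phi\|^2+\tfrac12\m y^T\m G\m y .
\end{equation}
This rearranges to
\begin{equation}\label{e:s2}
\m y^T\big(\tfrac98[t]-\m T\big)\m y\ge2\bs\xi^T\big(\tfrac98[t]-\tfrac12\m T-\tfrac14\m G\big)\m y-\tfrac98\sum_it_i\xi_i^2 .
\end{equation}
Adding (\ref{e:s1}) and (\ref{e:s2}), and writing $\Gamma_i=a_i^2+b_i^2+\frac98t_i$, we get
\begin{equation}\label{e:s3}
\m y^T\m M\m y\ge2\bs\xi^T\m K\m y-\sum_i\Gamma_i\xi_i^2 .
\end{equation}

\noindent iii) We show that $2K_{ii}-\Gamma_i\ge1$, dropping the index from scalars. The $i$-th diagonal entry of $\m K_0$ is
\begin{equation}\notag
aq(1+w)+a'hw+(bq+b'h)u=a^2+b^2 .
\end{equation}
So $K_{ii}=\Gamma-\frac14G_{ii}$. By part 2 of Lemma \ref{l:T}, $t_j\ge w_j^2$ and (\ref{e:row}),
\begin{equation}\notag
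0\le G_{ii}=\sum_{j\ne i}T_{ij}^2/t_j\le hqw^2 .
\end{equation}
From the definitions,
\begin{equation}\notag
\begin{gathered}
a^2+b^2=(q+w)^2+u^2+hq\big(\tfrac65u-\tfrac25(w+w^2+u^2)\big),\\
(q+w)^2+u^2+\tfrac98t=1-\tfrac49h^3q .
\end{gathered}
\end{equation}
Therefore
\begin{equation}\label{e:scalar}
\begin{aligned}
2K_{ii}-\Gamma-1&\ge hq\big(\tfrac65u-\tfrac25(w+u^2)-\tfrac9{10}w^2-\tfrac49h^2\big)\\
&=h^2q\Big(\sqrt{\tfrac3{10}+\tfrac45h}-\tfrac25-\tfrac{209}{180}h+\tfrac{44}{45}h^2-\tfrac25h^3\Big).
\end{aligned}
\end{equation}
The square root is concave and exceeds $\frac{49}{90}+\frac h2$ at $h=0$ and $h=1$, so it does on all of $[0,1]$. The last bracket in (\ref{e:scalar}) is therefore at least
\begin{equation}\notag
\tfrac{13}{90}-\tfrac{119}{180}h+\tfrac{44}{45}h^2-\tfrac25h^3=\tfrac25\big(h-\tfrac12\big)^2\big(\tfrac{13}9-h\big)+\tfrac h{60}\ge0 .
\end{equation}

\noindent iv) Step iii) gives $\Gamma_i\ge K_{ii}\ge1$ and $K_{ii}^2\ge\Gamma_i(2K_{ii}-\Gamma_i)\ge\Gamma_i$. Choosing $\xi_i=(\m K\m y)_i/\Gamma_i$ in (\ref{e:s3}) yields
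\begin{equation}\notag
\m y^T\m M\m y\ge\sum_i\frac{(\m K\m y)_i^2}{\Gamma_i}\ge\sum_i\frac{(\m K\m y)_i^2}{K_{ii}^2}=\|\m B\m y\|^2 .
\end{equation}

\subsection{Proof of Lemma \ref{l:hard}}
Subtract $\m A$ times the second block of $\m x$ from the first block. This invertible map preserves the $\lambda_i$. Afterwards the first block is $\m 0$ for erased examples and $\m y$ for the others, so
\begin{equation}\notag
\m S=\frac{(1-\ell_0)^2}c\m I_c\oplus\m 0,\qquad\bs\Sigma=\frac{\ell_0(1-\ell_0)}c\m I_c\oplus p\,\m I_{D-c}.
\end{equation}
Hence $\lambda_i=(1-\ell_0)/\ell_0=\lambda$.

\noindent i) Let $\mathcal E$ be the event that at most $D-c-m$ training examples are masked. It has probability $1-\beta$. Let $\bs\Pi$ project onto the orthogonal complement of their vectors $\bs\eta$. Given the training set, $\m A(\m I-\bs\Pi)$ is known, and $\m A\bs\Pi$ keeps its prior distribution.

Draw $m$ fresh masked examples, with codes $\m y_j$ and noise vectors $\bs\eta_j$. On $\mathcal E$, the Gram matrix $\bs\Omega$ of $\bs\Pi\bs\eta_1,\dots,\bs\Pi\bs\eta_m$ is almost surely nonsingular. Given the training set, the $\bs\eta_j$ and the $\m y_j$, the first blocks of the fresh examples are jointly Gaussian. Their means are $\m y_j+\m A(\m I-\bs\Pi)\bs\eta_j$, and their covariance is $\kappa^2\bs\Omega\otimes\m I_c$.

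By Pinsker's inequality, dropping the $\m y_j$ from the means changes this law by at most $\sqrt{m\|\bs\Omega^{-1}\|}/(2\kappa)$ in total variation. The law of $\bs\Omega$ depends neither on $\kappa$ nor on the method. By dominated convergence, at a total variation cost that vanishes as $\kappa\to\infty$, we may treat the fresh codes on $\mathcal E$ as independent of the training set and of the fresh points.

Part 2 follows. Any classifier errs with probability $c/(c+1)$ on an erased example, and in the limit it does so on a masked example when $\mathcal E$ holds.

\noindent ii) Let $\m R'$ be the matrix $\m R(\widehat{\m f})$ computed from masked examples alone. An affine predictor is constant on erased examples, and least squares minimizes the residual second moment in the semidefinite order. So $\m R(\widehat{\m f})\succeq\ell_0\m I+p\m R'$. Since $\m 0\preceq\m R'\preceq\m I$, Lemma \ref{l:R} gives
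\begin{equation}\label{e:Rp}
\Delta(\widehat{\m f})\le\frac c{\ell_0+p}-c+\frac p{\ell_0^2}\Tr(\m I-\m R').
\end{equation}
The number $\Tr\,\m R'/c$ is a minimum of expected losses. It is thus at least the expected mean squared residual of the best affine fit of $\m y_j$ to $\widehat{\m f}(\m x_j)$ on the $m$ fresh examples. This mean squared residual lies in $[0,1]$. The fit is a projection of rank at most $k+1$, so when the codes are independent of it, the expectation is at least $1-(k+1)/m$. By step i),
\begin{equation}\notag
\E\,\Tr(\m I-\m R')\le c\Big(\beta+\frac{k+1}m\Big)+o(1)\qquad(\kappa\to\infty).
\end{equation}
Together with (\ref{e:Rp}), this proves part 1.

\noindent iii) We always have $\Delta(\widehat{\m f})\le c\lambda$, because $\m R(\widehat{\m f})\succeq\ell_0\m I$. With probability at least $1-Np$, no training example is masked, and then $\widehat{\m W}$ is independent of $\m A$. Let $\bs\Pi'$ project onto the orthogonal complement of the second blocks of the columns of $\widehat{\m W}$. Its rank is at least $D-c-k\ge c$. So the smallest singular value of $\bs\Pi'\m A^T$ is $\kappa\sigma$, where $\sigma$ stochastically dominates the smallest singular value of a $c\times c$ standard Gaussian matrix.

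Every $\m w=(\m w_1,\m w_2)$ in the column space of $\widehat{\m W}$ satisfies, in the original coordinates,
\begin{equation}\notag
\m w^T\m S\m w\le\|\m w_1\|^2/c,\qquad\m w^T\bs\Sigma\m w\ge p\|\m A^T\m w_1+\m w_2\|^2\ge p\kappa^2\sigma^2\|\m w_1\|^2 .
\end{equation}
Since $\m S$ has rank $c$, we get $\Delta(\widehat{\m f})\le\min\{c\lambda,1/(p\kappa^2\sigma^2)\}$ on this event. Part 3 follows by dominated convergence.

\subsection{Proof of Corollary \ref{c:err}}
For a test point $\m x$, put
\begin{equation}
\pi_j=\max\Big\{0,\ 1-\frac c{c+1}\|\m v_j-\widehat{\m f}(\m x)\|^2\Big\}.
\end{equation}
Any $r$ vertices of the simplex have total squared distance $(r-1)(c+1)/c$ from their centroid, and at least as much from any other point. Applying this to the vertices with $\pi_j>0$ shows that $\sum_j\pi_j\le1$. So there is a randomized classifier that chooses each class $j$ with probability at least $\pi_j$. Its error satisfies
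\begin{equation}
P\le\frac c{c+1}\E\|\m y-\widehat{\m f}(\m x)\|^2 .
\end{equation}
The upper bound now follows from (\ref{e:finite}) if $\ell<1$, and from guessing if $\ell=1$. The lower bound follows from part 2 of Lemma \ref{l:hard} with $m=1$, choosing $p$ as in the proof of Theorem \ref{t:main}.

\section{Conclusion}
The population discrimination power and the ratio $D/N$ control generalization for every distribution with finite second moments. In the worst case, learning adds exactly $D/N$ to $1/(1+\lambda)$, until the level of guessing is reached. Three consequences follow: 1) the threshold for distribution-free discrimination is $N=(1+1/\lambda)D$; 2) a closed-form leverage correction of FLDA is asymptotically minimax for both discrimination power and classification error; and 3) no linear projection has a distribution-free guarantee of discrimination power. Our bounds are averages over the training set, and we do not know whether the same law can be attained with high probability.

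\end{document}
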